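# Weisfeiler–Leman at every margin: What more expressivity can cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labeling vertices by the small subgraphs that contain them is a standard way to strengthen the Weisfeiler–Leman algorithm (1-WL). Franks et al. (2024) proposed the margin as a measure of whether such labels help generalization, and showed that it can move in either direction. Here, we determine how the margin can depend on the set of patterns. On $n$-vertex graphs, adding patterns divides the margin of the 1-WL kernel by at most $2^{n^2/4}$. We show that, to leading order in the exponent, this is the *only* constraint linking the margins of the subsets of any pool of 2-connected patterns. For the optimal assignment kernel even this constraint disappears, although adding patterns never decreases a distance. The loss affects learning: triangle labels alone can raise the number of examples that a kernel method needs from a constant to $2^{(1/2-o(1))n^2}$. Finally, with $d$ candidate patterns, every fixed graph kernel loses a factor $2^{(1/2-o(1))d}$ against the best subset on some dataset. All three exponents are optimal.

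## 1 Introduction

The 1-dimensional Weisfeiler–Leman algorithm underlies widely used graph kernels, notably the subtree kernel (Shervashidze et al., 2011) and the optimal assignment kernel, 1-WLOA (Kriege et al., 2016). Since 1-WL cannot even detect triangles, it is often supplied with subgraph information (Barceló et al., 2021; Bouritsas et al., 2023). In the variant 1-WL$_{\mathcal F}$ of Franks et al. (2024), each vertex starts with the list of patterns from $\mathcal F$ that contain it. Enlarging $\mathcal F$ can only increase expressive power, but its effect on test accuracy varies.

Franks et al. explain this through the margin. They bound the VC dimension in terms of the margin and give sufficient conditions for subgraph labels to increase it. They also exhibit two graphs whose normalized feature vectors move closer when triangles are labeled, and they prove that no distance ever decreases for 1-WLOA. *This leaves open how large the loss can be, whether the margins of different pattern sets are related, and whether a better kernel could prevent the loss.*

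**Present work.** We answer these questions for every finite pool of 2-connected patterns, which includes all pools of cycles and of cliques on at least three vertices. First, we characterize the margins that one dataset can have under the different subsets of the pool. An elementary inequality limits the loss to $2^{n^2/4}$, and every system of exponents compatible with it occurs. Secondly, for any prescribed collection of "good" subsets, we construct a task that needs constantly many examples with a good subset and $2^{(1/2-o(1))n^2}$ examples with any other. Thirdly, we show that the 1-WLOA margins can be prescribed independently of each other. Finally, we prove a tight lower bound that applies to all graph kernels.

*Overall, without assumptions on the data, the expressivity order guarantees an exponentially weak inequality between margins for 1-WL, and none for 1-WLOA.*

### 1.1 Related work

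**Expressivity and generalization.** The closest work is Franks et al. (2024, Sections 3.3 and 3.4). Their example of a shrinking margin consists of two graphs and comes without a rate. Morris et al. (2023) and Carrasco et al. (2025) relate expressive power to the VC dimension and the Rademacher complexity, which measure a whole hypothesis class. Li et al. (2025) and Maskey et al. (2026) give data-dependent upper bounds on the generalization gap that can deteriorate with added expressivity. We instead prove lower bounds for a single task, on which only the pattern set changes. It is well known that overly fine features can make each graph similar only to itself (Yanardag and Vishwanathan, 2015). Our constructions control exactly which pattern sets trigger this effect.

**Limits of large-margin embeddings.** Forster (2002) and Ben-David et al. (2002) showed that some concept classes have a small margin under every embedding. Section 4 uses the standard instance of this fact, parity functions. What is new there is that each parity has constant margin under a suitable 1-WL$_{\mathcal F}$ kernel.

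**Proof techniques.** We borrow several classical ideas: graph covers (Angluin, 1980), parity gadgets (Cai et al., 1992), identifying vertices by their adjacency to a small set (Babai et al., 1980), and hiding the factors of a product (Kilian, 1988). We also use a folklore linear system with exponentially large solutions; see Håstad (1994) for much stronger results on threshold weights.

## 2 Background

Let $[n]=\{1,\dots,n\}$. Logarithms are binary and norms are Euclidean. Throughout, $\mathcal P$ is a *pool* of $d\ge1$ pairwise non-isomorphic 2-connected graphs, called *patterns*, each with at least three vertices. Let $q$ be one more than the largest order of a pattern, and set
$$T_0=q+14d+6.$$
Except in Section 4, the pool is fixed and hidden constants may depend on it.

**The 1-WL$_{\mathcal F}$.** For $\mathcal F\subseteq\mathcal P$, the *label* $C_0(v)$ is the set of all $F\in\mathcal F$ such that $v$ lies in an induced copy of $F$. Later *colors* are
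$$C_{t+1}(v)=\bigl(C_t(v),\{\!\!\{C_t(u): u\text{ adjacent to }v\}\!\!\}\bigr).$$
Colors are nested objects and can thus be compared across graphs. The choice $\mathcal F=\emptyset$ gives the 1-WL.

**Kernels.** The feature vector $\phi^{(T)}_{\mathcal F}(G)$ has a coordinate $(t,c)$ for each round $0\le t\le T$ and color $c$, counting the vertices with $C_t(v)=c$. The optimal assignment feature vector encodes these counts in unary:
$$\psi^{(T)}_{\mathcal F}(G)_{t,c,j}=\mathbf 1\bigl[\phi^{(T)}_{\mathcal F}(G)_{t,c}\ge j\bigr],\qquad j\geq 1.$$
The 1-WL$_{\mathcal F}$ and 1-WLOA$_{\mathcal F}$ kernels are the inner products of these vectors. The *normalized* kernels first scale each vector to length one. On $n$-order graphs,
$$\|\psi\|^2=(T+1)n\le\|\phi\|^2\le(T+1)n^2.$$

**Margins.** A *sample* $D$ is a finite set of pairs $(G,y)$ with $y\in\{0,1\}$ in which both classes occur. Its *margin* under a feature map is half the distance between the convex hulls of the two classes. In particular, it is zero if the sample is not linearly separable. For given $T$, we write $\lambda_{\mathcal F}(D)$ and $\lambda^{\mathrm{OA}}_{\mathcal F}(D)$ for the margins under $\phi^{(T)}_{\mathcal F}$ and $\psi^{(T)}_{\mathcal F}$.

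## 3 What more expressivity can do to the margin

We begin with a small example and then turn to the general characterization. All proofs are in the appendix.

### 3.1 An example of when triangles shrink the margin exponentially

Two rounds already suffice for an exponential loss.

**Proposition 1.** Let $T=2$ and $m\ge1$. There is a sample $D$ of graphs of order $2m+54$ with
$$\lambda_\emptyset(D)\ge 2^{-1/2}\qquad\text{and}\qquad\lambda_{\{K_3\}}(D)\le2^{(1-m)/2}.$$

In this example, every vertex whose color reveals the class also sees $m$ irrelevant bits once triangles are labeled. Each useful coordinate therefore splits into $2^m$ orthogonal ones.

### 3.2 Which margins the 1-WL$_{\mathcal F}$ kernels can have

Counting colors limits the damage that such splitting can do.

**Proposition 2.** For every $T\ge0$, every sample $D$ of $n$-order graphs, and all $\mathcal F\subseteq\mathcal F'$,
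$$\lambda_{\mathcal F'}(D)\ge2^{-n^2/4}\lambda_{\mathcal F}(D).$$

Our main result is a converse.

**Theorem 3.** For every $T\ge T_0$ there is a constant $C$ such that the following holds for all large $n$. Let $\mu\colon2^{\mathcal P}\to\{0\}\cup[2^{-n^3},1]$ be not identically zero, and assume that
$$\mu(\mathcal F')\ge2^{-n^2/4+Cn\log^2n}\,\mu(\mathcal F)\qquad\text{whenever }\mathcal F\subsetneq\mathcal F'.$$
Then there is a sample $D$ of $n$-order graphs such that
$$\tfrac12\,\mu(\mathcal F)\le\lambda_{\mathcal F}(D)\le3^{d+1}\mu(\mathcal F)\qquad\text{for all }\mathcal F\subseteq\mathcal P.$$

Together, the two results determine the possible exponents exactly.

**Corollary 4.** Let $T\ge T_0$ and $a\colon2^{\mathcal P}\to[0,\infty)$. The following statements are equivalent.

1. There are samples $D_n$ of $n$-order graphs with $\lambda_{\mathcal F}(D_n)=2^{-(a(\mathcal F)+o(1))n^2}$ for all $\mathcal F\subseteq\mathcal P$.
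2. $a(\mathcal F')\le a(\mathcal F)+\frac14$ whenever $\mathcal F\subseteq\mathcal F'$.

### 3.3 When more power prevents learning

A small margin weakens a generalization bound, but it does not by itself make learning hard. The next result gives an actual lower bound on the sample size. It also covers the normalized kernels, and tuning the number of rounds does not circumvent it.

**Theorem 5.** Let $\mathcal A$ be any non-empty collection of subsets of $\mathcal P$. For all large $n$ there is a sample $D$ of $2N$ graphs of order $n$, where $N\ge2^{n^2/2-O(n\log^2n)}$, on which the normalized 1-WL$_{\mathcal F}$ and 1-WLOA$_{\mathcal F}$ kernels behave as follows.

1. If $\mathcal F\in\mathcal A$ and $T\ge T_0$, a hyperplane through the origin has margin at least $1/(2\sqrt{T+1})$.
2. If $\mathcal F\notin\mathcal A$, the margin is at most $(2N)^{-1/2}$ for every $T\ge0$.
3. Draw $m$ training examples and one test example independently and uniformly from $D$. Suppose a learner receives the training classes and the kernel matrices of these $m+1$ graphs, for all $\mathcal F\notin\mathcal A$ and all $T$. Then it misclassifies the test graph with probability at least $\frac12(1-m/N)$.

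For example, take $\mathcal P=\{K_3\}$ and $\mathcal A=\{\emptyset\}$. With the plain 24-round kernel, the perceptron makes at most 100 mistakes on any sequence from $D$, by the bound $1/\lambda^2$ of Novikoff (1962). With triangle labels, every learner that uses only kernel values needs $2^{(1/2-o(1))n^2}$ examples. This exponent is optimal, since there are fewer than $2^{n^2/2}$ graphs of order $n$. Other choices of $\mathcal A$ make the two extremes alternate along the chain $\emptyset\subset\{C_3\}\subset\{C_3,C_4\}\subset\cdots$ of cycle patterns.

### 3.4 When larger distances do not help

For 1-WLOA, adding patterns never decreases a pairwise distance (Franks et al., 2024). Nevertheless, its margins satisfy no analog of Proposition 2.

**Theorem 6.** For every $T\ge q$ there is $\varepsilon>0$ such that the following holds for all large $n$. For *every* $\mu\colon2^{\mathcal P}\to\{0\}\cup[2^{-2^{\varepsilon\sqrt n}},1]$ that is not identically zero, there is a sample $D$ of $n$-order graphs such that
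$$\tfrac14\,\mu(\mathcal F)\le\lambda^{\mathrm{OA}}_{\mathcal F}(D)\le3^{d+1}\mu(\mathcal F)\qquad\text{for all }\mathcal F\subseteq\mathcal P.$$

Hence, one additional pattern can make a constant margin doubly exponentially small, or destroy linear separability altogether. Indeed, the pattern sets that separate a sample can form any prescribed non-empty collection.

## 4 Large margins and arbitrary kernels

Since the choice of $\mathcal F$ matters so much, one would like a single kernel that competes with all choices. The average of the $2^d$ normalized 1-WL$_{\mathcal F}$ kernels does so up to a factor $2^{d/2}$: its unit feature vector contains each individual feature vector, scaled by $2^{-d/2}$. No kernel does substantially better.

**Theorem 7.** For every $\varepsilon>0$, every sufficiently large $d$, and every pool of $d$ patterns, there are $n,T\le\mathrm{poly}(d,q)$ with the following property. For every map $\Phi$ from $n$-order graphs to the unit ball of a Hilbert space, there are a set $\mathcal F\subseteq\mathcal P$ and a sample of $n$-order graphs whose margin is

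1. at least $\frac12$ under the normalized $T$-round 1-WL$_{\mathcal F}$ and 1-WLOA$_{\mathcal F}$ kernels, and
2. at most $2^{-(1/2-\varepsilon)d}$ under $\Phi$.

The map $\Phi$ may depend on the pool and need not be efficiently computable. In particular, the theorem covers normalized higher-order WL kernels and graph neural networks with fixed weights.

## 5 Limitations and future work

Our datasets are worst-case constructions, and we make no empirical claims. The optimal exponents use more rounds than is common in practice, although Proposition 1 gives an exponential loss after two. Proposition 2, Theorem 3, and Corollary 4 concern unnormalized feature vectors, and the samples in Theorems 3 and 6 depend on $T$. Moreover, a trained network can learn to ignore a label, so our bounds do not transfer to learned embeddings. It remains open to find the optimal exponents for small $T$ and for patterns that are not 2-connected.

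## 6 Conclusion

We determined how the margins of subgraph-enhanced Weisfeiler–Leman kernels can vary with the pattern set. For the subtree kernel, one inequality describes all possible exponents. For the optimal assignment kernel, the margins are unrelated. The resulting gaps in sample complexity are as large as the number of graphs permits, and no fixed kernel removes the need to choose patterns. Any theorem that subgraph information preserves the margin must therefore make assumptions about the data, as those of Franks et al. do.

## A Proofs omitted from the main text

### A.1 Fundamentals

We use two standard facts about the margin $\lambda$ under a feature map $\Phi$.

- **(M1)** If $(-1)^y\langle w,\Phi(G)\rangle\ge\gamma>0$ for all $(G,y)\in D$, then $\lambda\ge\gamma/\|w\|$.
- **(M2)** If $G^y$ is a random member of class $y$, then $2\lambda\le\|\mathbb E\,\Phi(G^0)-\mathbb E\,\Phi(G^1)\|$.

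The next two facts follow from the definition of the colors by induction on $t$.

- **(W1)** The color $C_t(v)$ determines the earlier colors of $v$. It also determines the set of sequences $(C_t(u_0),C_{t-1}(u_1),\dots,C_{t-k}(u_k))$ over all walks $v=u_0,\dots,u_k$ with $k\le t$.
- **(W2)** Let two graphs on the same vertex set have the same labels and neighborhoods at all vertices outside a set $Z$. Suppose the colors on $Z$ agree up to round $s\ge-1$. Then $C_t(v)$ agrees whenever $t\le s+\operatorname{dist}(v,Z)$.

**Proof of Proposition 1.** For $b\in\{0,1\}^m$ and $y\in\{0,1\}$, build a graph of class $y$ as follows.

- Take vertices $x_1,\dots,x_m$ and $u_1,\dots,u_m$, and join $x_i$ to $u_1,\dots,u_i$.
- Add $k_0$ and $k_1$, and join $x_i$ to $k_{b_i}$. Add two vertices that form a triangle with $k_0$.
- Add four *special* vertices $g_0,g_1,g'_0,g'_1$, adjacent to all $x_i$ and carrying 10, 11, 12, and 13 leaves, respectively. Join $g_\alpha$ to $g'_{\alpha+y\bmod2}$.

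The special vertices have degrees $m+11,\dots,m+14$, and all other degrees are at most $m+5$. Under $\mathcal F=\emptyset$, the color $C_2(g_0)$ is independent of $b$ and does not occur in the other class. Weights $\pm1$ on these two colors give $\lambda_\emptyset\ge2^{-1/2}$.

Under $\{K_3\}$, changing $y$ changes no color in rounds 0 and 1. By (W2), in round 2 it affects only the special vertices. Each of their colors determines $b$, since $x_i$ has degree $i+5$ and exactly $5-b_i$ neighbors that lie in triangles. Thus, the $2^m$ differences between paired feature vectors are orthogonal and have norm at most $\sqrt8$. Apply (M2) with uniform $b$. ∎

**Proof of Proposition 2.** A color under $\mathcal F$ is obtained from the color under $\mathcal F'$ by intersecting all labels with $\mathcal F$. Hence $\phi_{\mathcal F}=P\phi_{\mathcal F'}$, where $P$ sums disjoint groups of coordinates, each within one round. Every color is that of vertex 1 in some graph on $[n]$, so a group has at most $2^{\binom n2}$ members. By Cauchy–Schwarz, $\|P\|\le2^{n^2/4}$. The claim follows because $P$ maps convex hulls onto convex hulls. ∎

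The following linear system lets us prescribe a margin.

**Lemma 8.** For $\mu\in(0,1]$ there are $k\le2\log(1/\mu)+2$ and *rows* $v_1,\dots,v_k\in\{0,\pm1\}^k$, each with at most three non-zero entries, such that

1. some $w$ with $\|w\|\le2/\mu$ satisfies $\langle w,v_j\rangle=1$ for all $j$, and
2. some convex combination of the rows equals $\delta e_k$ with $0<\delta\le3\mu$.

*Proof.* Put $v_1=e_1$, $v_2=e_2$, and $v_j=e_j-e_{j-1}-e_{j-2}$. Put $w_1=w_2=1$ and $w_j=w_{j-1}+w_{j-2}+1$. Let $k\ge2$ be maximal with $w_k\le1/\mu$. Since $w_j\ge2w_{j-2}$, we obtain the bound on $k$ and $\|w\|^2\le\frac83w_k^2$.

By induction, $e_k$ is a non-negative combination of the rows. Taking the inner product with $w$ shows that its coefficients sum to $w_k$. So we can take $\delta=1/w_k\le3/w_{k+1}<3\mu$. ∎

### A.2 Switches and locks

To *tag* a vertex, we attach a prescribed number of leaves, at least three. Untagged vertices will have at most two adjacent leaves, so $C_2(v)$ reveals the tag. Different roles in a construction receive different tags, taken from $3,4,5,\dots$ and fixed across the sample. To *glue* a pattern at $v$, we add a new copy of it and identify one fixed vertex of the copy with $v$.

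**Switches.** A *switch* of length $\ell\ge q$ has a state $\beta\in\{0,1\}$. It is attached to the rest of the graph by one edge $zp$, where the *carrier* $z$ lies outside the switch and the *port* $p$ lies inside. Both are tagged, and the ports of one carrier have distinct tags. There are two kinds.

- A *public switch* is a path $p=p_1,\dots,p_\ell$ with an extra vertex $p'$. The vertex $p'$ is adjacent to $p_{\ell-1}$ in state 1 and to $p_\ell$ in state 0. The *site* of the switch is $\{p_\ell,p'\}$.
- For an *$F$-switch*, fix an edge $ab$ of $F\in\mathcal P$. The site is $V(F)\times\mathbb Z_q$. Its edges are $(u,i)(v,i)$ for all edges $uv\ne ab$ of $F$, together with $(a,i)(b,i+1-\beta)$. At every site vertex, glue every pattern that has fewer edges than $F$. Join $p$ to each $(a,i)$ by a new path of length $\ell-1$.

Given $\mathcal F$, a switch is *visible* if it is public or an $F$-switch with $F\in\mathcal F$. From now on, $\operatorname{dist}$ is measured in the graph with all switches in state 1. In particular, each site has distance $\ell$ from its carrier.

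**Lemma 9.**

1. Toggling an invisible switch changes no color.
2. Toggling any switch leaves $C_t(v)$ unchanged if its site has distance greater than $t$ from $v$.
3. The color $C_\ell(z)$ of a carrier determines the states of its visible switches of length $\ell$.

*Proof.* We first find the labels in an $F$-switch. Every edge of a pattern lies on a cycle of length less than $q$. The bridge $zp$ and the edges of the $q$ paths lie on no such cycle. Neither do the edges $(a,i)(b,i+1)$ in state 0, since a cycle that avoids the paths and uses one of them must use all $q$.

By 2-connectivity, each induced pattern meeting the switch therefore lies in a glued copy or in one layer $V(F)\times\{i\}$. That layer induces $F$ in state 1 and $F-ab$ in state 0. Hence, a site vertex lies in every pattern with fewer edges than $F$, lies in $F$ exactly if $\beta=1$, and lies in no other pattern. The labels off the site do not depend on $\beta$.

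The rotation $i\mapsto i+1$ extends to an automorphism of the whole graph, so the colors of $(u,i)$ do not depend on $i$. Consequently, no color changes if we wire every $F$-switch as in state 1 while keeping the true labels. We use this rewired graph whenever we apply (W1) or (W2). In it, toggling an $F$-switch only changes labels on the site, and only if $F\in\mathcal F$. This proves (1), and (W2) with $s=-1$ proves (2) for $F$-switches. For a public switch, apply (W2) with $Z=\{p_{\ell-1},p_\ell,p'\}$ and $s=0$.

For (3), use (W1) and recognize $p$ by its tag. A public switch is in state 1 exactly if there is a walk $z,p,u_2,\dots,u_{\ell-1}$ in which $u_2,\dots,u_{\ell-2}$ have degree two and $u_{\ell-1}$ has degree three. A visible $F$-switch is in state 1 exactly if there is a walk $z,p,u_2,\dots,u_\ell$ in which $u_2,\dots,u_{\ell-1}$ have degree two and $F\in C_0(u_\ell)$. ∎

**Locks.** A *lock* has a *key* $\mathcal K\subseteq\mathcal P$, a *delay* $\ell\ge q$, and a state $\sigma\in\mathbb F_2$. It consists of a tagged *root* adjacent to $2^{|\mathcal K|+1}$ equally tagged carriers. There is one carrier for each vector of *shares* $s\in\mathbb F_2^{\{1,2\}\cup\mathcal K}$ whose parity $|s|$ is $\sigma$. This carrier has two public switches in states $s_1$ and $s_2$, and an $F$-switch in state $s_F$ for each $F\in\mathcal K$.

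A lock may also have an *inscription*, which consists of further switches whose kinds and states are the same on all its carriers. All switches have length $\ell$, and corresponding ports on different carriers have equal tags. A lock either forms a component or is attached by a single edge at its root. It is *open* if $\mathcal K\subseteq\mathcal F$, and *closed* otherwise.

By Lemma 9, the carriers of an open lock learn $\sigma$ in round $\ell$. The next lemma shows that $\sigma$ affects the color counts only by spreading from there.

**Lemma 10.** Let $G'$ arise from $G$ by changing the states of some locks. Let $Z$ be the set of carriers of those changed locks that are open, let $\ell(z)$ denote their delays, and put
$$U_t=\{v:\operatorname{dist}(v,z)>t-\ell(z)\text{ for all }z\in Z\}.$$
Then $G'$ can be obtained from $G$ by toggling switches so that, for every $t$,

1. every $v\in U_t$ outside the changed locks keeps its round-$t$ color, and
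2. the multiset of round-$t$ colors on $U_t$ is unchanged.

*Proof.* Toggling one share on all carriers of a lock changes its state. In each closed lock that is to be changed, toggle a share $F\notin\mathcal F$. This changes no color. For $j\in\{1,2\}$, obtain $G_j$ by also toggling share $j$ on all carriers in $Z$, and let $W_j$ be the union of these switches. We take $G'=G_1$.

Let $v\in U_t\setminus W_j$. A path from $v$ to a site in $W_j$ passes through the corresponding carrier $z$. Its length is thus at least $\operatorname{dist}(v,z)+\ell(z)>t$. By Lemma 9, $C_t(v)$ is the same in $G$ and $G_j$. This proves (1).

It also shows that $G$ agrees with $G_1$ on $U_t\setminus W_1$, and with $G_2$ on $U_t\cap W_1$. Now exchange, within each changed open lock, the carriers whose original shares differ exactly in positions 1 and 2, along with their switches. This is an isomorphism from $G_1$ to $G_2$ that preserves $U_t\cap W_1$. Hence, $G$ and $G_1$ have the same multiset of colors on that set as well. ∎

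### A.3 Hiding a dense graph

We next hide almost $n^2/2$ bits so that larger pattern sets uncover them earlier. Put
$$\tau(\mathcal K)=q+4+14\,|\mathcal P\setminus\mathcal K|,$$
so that $T_0=\tau(\emptyset)+2$.

Let $b=\lceil\log n\rceil$, let $r\le n$ be even, and let $R\subseteq\{0,1\}^b$ be a set of $r$ strings closed under complementation. Let $\mathcal H$ be the set of $(r/2)$-regular graphs on $R$, and put $N=|\mathcal H|$. McKay and Wormald (1990) proved that, with $\pi=r/(2(r-1))$,
$$N\sim\sqrt2\,e^{1/4}\bigl(\pi^\pi(1-\pi)^{1-\pi}\bigr)^{\binom r2}\binom{r-1}{r/2}^r.$$
Since $\pi^\pi(1-\pi)^{1-\pi}\ge\frac12$ and $\binom{r-1}{r/2}\ge2^{r-1}/r$, we have $N\ge2^{\binom r2}r^{-r}$ for large $r$.

The *vault* on $H\in\mathcal H$ is obtained from $H$ by adding the following.

1. A *hub* $h$ adjacent to all of $R$.
2. For $j\in[b]$ and $\alpha\in\{0,1\}$, a vertex $a_{j,\alpha}$ adjacent to all $x\in R$ with $x_j=\alpha$.
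3. For each $\alpha$, a vertex $k_\alpha$ adjacent to all $a_{j,\alpha}$.
4. For each $F\in\mathcal P$, a copy of $F-u$ for some vertex $u$, with the former neighbors of $u$ joined to all of $R$.
5. A glued copy of every pattern at each vertex from items 1–4.
6. For each $\mathcal K\subseteq\mathcal P$ and each $\alpha$, a lock attached to $k_\alpha$ with key $\mathcal K$, delay $\tau(\mathcal K)$, and state $\alpha$.

The vertices from items 1–3 are tagged. Tags depend on $j$ and $\mathcal K$, but never on $\alpha$. An *extension* adds further graphs, independent of $H$ and using new tags, either as components or attached to $h$ by bridges.

**Lemma 11.** Fix an extension and a set $\mathcal F$, and put $\tau=\tau(\mathcal F)$.

1. For $t\le\tau$, all vertices of $R$ have the same color $C_t$, and it is independent of $H$.
2. For $t\le\tau+\operatorname{dist}(v,R)$, the color $C_t(v)$ is independent of $H$.
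3. The color $C_{\tau+6}(h)$ determines $H$, by a rule independent of the extension.

*Proof.* Obtain $G^*$ by putting all locks at $k_1$ into state 0. The open ones have delay at least $\tau$. By Lemma 10, the colors on $R$ are thus unchanged up to round $\tau$.

Exchanging the two values of $\alpha$ gives an automorphism of $G^*-R$. Partition the vertices of $G^*$ into $R$ and the orbits of this automorphism. Every $x\in R$ has $r/2$ neighbors in $R$ and one in each pair $\{a_{j,0},a_{j,1}\}$, and every $a_{j,\alpha}$ has $r/2$ neighbors in $R$. Hence, the number of neighbors that a vertex has in a given part depends only on its own part, and not on $H$.

Labels are also constant on parts and independent of $H$. Indeed, the vertices of $R$ have label $\mathcal F$ by item 4, and so do those from items 1–4 by item 5. Every other label is determined within a glued copy, behind a bridge, or in another component. By induction, all colors of $G^*$ are constant on parts and independent of $H$. This proves (1), and (W2) with $Z=R$ gives (2).

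For (3), consider the locks with key $\mathcal F$. Their carriers' colors determine $\alpha$ in round $\tau$. So do the colors of their roots in round $\tau+1$, of $k_\alpha$ in round $\tau+2$, and of $a_{j,\alpha}$ in round $\tau+3$. Therefore, $C_{\tau+4}(x)$ determines the string $x\in R$. The vertices of $R$ are recognizable as those adjacent both to $h$ and to one of $a_{1,0},a_{1,1}$. Thus $C_{\tau+5}(x)$ determines the neighbors of $x$ in $H$, and $C_{\tau+6}(h)$ determines $H$. ∎

In both applications below, the number of vertices outside $R$ is $O(\log^2n)$ and does not depend on $r$. We choose $r$ maximal subject to the order being at most $n$, and add an isolated vertex if needed. Then
$$r=n-O(\log^2n)\qquad\text{and}\qquad N\ge2^{n^2/2-O(n\log^2n)}.\tag{1}$$

### A.4 Prescribing the margins of the 1-WL$_{\mathcal F}$ kernels

**Proof of Theorem 3.** Below, $\mathcal K$ ranges over the sets with $\mu(\mathcal K)>0$. For each of them, apply Lemma 8 to $\mu(\mathcal K)$, which gives at most $2n^3+2$ rows.

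*Construction.* For every $H\in\mathcal H$, every choice $v=(v^{\mathcal K})_{\mathcal K}$ of one row per $\mathcal K$, and every class $y$, the sample contains a graph $G(H,v,y)$. It extends the vault on $H$ by three *new* locks for each $\mathcal K$, with key $\mathcal K$ and delay $T$. Each new lock is linked to $h$ by its own path, so that its carriers have distance $T-\tau(\mathcal K)\ge2$ from $h$. Its inscription consists of $O(\log n)$ public switches that encode an *address* in $\{0,\dots,2n^3+2\}$. The three locks with the same key use the same tags.

For each $i$ with $v^{\mathcal K}_i\ne0$, one of the three locks has address $i$ and the state $\sigma$ given by
$$(-1)^\sigma=(-1)^yv^{\mathcal K}_i.$$
The remaining locks have address 0 and state 0. By (1), we can choose $C$, independently of $\mu$, so that $N^{-1/2}\le2^{-n^2/4+Cn\log^2n}$.

*Colors of the carriers.* Fix $\mathcal F$. Let $z$ be a new carrier with key $\mathcal K$, address $i$, and shares $s$. The sites of all other new carriers have distance greater than $T$ from $z$. Without changing $C_T(z)$, we may therefore copy the switch states of $z$ to all new carriers with key $\mathcal K$ and set all other new switches to 0. The resulting graph depends only on $(\mathcal K,H,i,s)$, and its automorphisms act transitively on the new carriers with key $\mathcal K$. Hence,
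$$C_T(z)=f_{\mathcal K}(H,i,s)$$
for some function $f_{\mathcal K}$. Because of the tags, only new carriers with key $\mathcal K$ have these colors. We need three properties.

- If $\mathcal K\subseteq\mathcal F$, then $f_{\mathcal K}(H,i,s)$ determines $(i,s)$, by Lemma 9(3).
- If $\mathcal K=\mathcal F$, it is independent of $H$, by Lemma 11(2).
- If $\mathcal K\subsetneq\mathcal F$, it determines $H$. Indeed, it determines $C_{\tau(\mathcal K)}(h)$ by (W1), and $\tau(\mathcal K)\ge\tau(\mathcal F)+14$, so Lemma 11(3) applies.

*Lower bound.* Assume $\mu(\mathcal F)>0$, and let $w$ be the corresponding vector from Lemma 8. For $i\ge1$, put weight $(-1)^{|s|}w_i$ on the coordinate $(T,f_{\mathcal F}(H,i,s))$, which does not depend on $H$. This weight vector has norm $2^{|\mathcal F|/2+1}\|w\|$. Its inner product with the feature vector of $G(H,v,y)$ is
$$2^{|\mathcal F|+1}(-1)^y\langle w,v^{\mathcal F}\rangle=2^{|\mathcal F|+1}(-1)^y.$$
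By (M1), $\lambda_{\mathcal F}\ge1/\|w\|\ge\mu(\mathcal F)/2$.

*Upper bound.* Apply Lemma 10 to a change of $y$. For $t<T$ the set $U_t$ contains all vertices, and $U_T$ misses only $Z$. Therefore,
$$\phi^{(T)}_{\mathcal F}(G(H,v,0))-\phi^{(T)}_{\mathcal F}(G(H,v,1))=\sum_{\mathcal K\subseteq\mathcal F}\sum_iv_i^{\mathcal K}\,u_{\mathcal K}(H,i),$$
where
$$u_{\mathcal K}(H,i)=\sum_s(-1)^{|s|}e_{T,f_{\mathcal K}(H,i,s)}$$
has norm at most $2^{d/2+1}$. For $\mathcal K\subsetneq\mathcal F$, these vectors are orthogonal for different $H$.

Choose $H$ uniformly, and independently choose each row according to the convex combination in Lemma 8. Then (M2) gives
$$2\lambda_{\mathcal F}\le3\cdot2^{d/2+1}\Bigl(\mu(\mathcal F)+N^{-1/2}\sum_{\mathcal K\subsetneq\mathcal F}\mu(\mathcal K)\Bigr).$$
By assumption, $N^{-1/2}\mu(\mathcal K)\le\mu(\mathcal F)$ for each term of the sum. Hence, $\lambda_{\mathcal F}\le3\cdot2^{3d/2}\mu(\mathcal F)\le3^{d+1}\mu(\mathcal F)$. ∎

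**Proof of Corollary 4.** By Proposition 2, the first statement implies the second. For the converse, apply Theorem 3 with $\mu(\mathcal F)=2^{-(1-\varepsilon_n)a(\mathcal F)n^2}$, where $\varepsilon_n=4C\log^2n/n$. ∎

### A.5 The sample complexity bound

**Proof of Theorem 5.** For $H\in\mathcal H$ and a class $y$, define $G(H,y)$ by extending the vault on $H$ with two vertices $g_0,g_1$ adjacent to $h$. For each $\mathcal K\in\mathcal A$, attach to $g_\alpha$ a lock with key $\mathcal K$, delay $\tau(\mathcal K)-4$, and state $\alpha+y$. The tags in these locks do not depend on $\alpha$.

Give $g_0$ and $g_1$ new, distinct tags such that each is the only vertex of its degree. Tags of size $O(\log n)$ suffice, because every other degree is either $O(\log n)$ or at least $r/2$. So (1) applies. Fix $\mathcal F$ and put $\tau=\tau(\mathcal F)$.

*Good sets.* Let $\mathcal F\in\mathcal A$. By Lemma 11(1), in round $\tau$ all vertices of $R$ have a common color $c_y$, independent of $H$. A walk of length four leads from $R$ through $h$ and $g_0$ to a carrier with key $\mathcal F$. That carrier's color in round $\tau-4$ determines $y$. By (W1) and the tags, $c_y$ therefore occurs in no graph of class $1-y$.

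For $\phi$, use weight $(-1)^y$ on the coordinate $(\tau,c_y)$. For $\psi$, use it on $(\tau,c_y,j)$ for all $j\le r$. After normalization, (M1) gives margins of at least
$$\frac r{n\sqrt{2(T+1)}}\qquad\text{and}\qquad\sqrt{\frac r{2n(T+1)}},$$
respectively. Since $r/n\to1$, this proves the first claim.

*Equal norms.* We show that $G(H,0)$ and $G(H,1)$ have the same multiset of color class sizes in every round. Up to isomorphism, the second graph arises from the first by exchanging the tags of $g_0$ and $g_1$. Let $Y$ be the set of leaves that form these two tags.

The exchange preserves all labels, and all round-1 colors except those of $g_0$ and $g_1$. These two vertices form singleton classes from round 1 on. No other vertex has a neighbor in $Y$. By induction, the partition of the vertices outside $Y$ is thus the same in both graphs in every round. From round 2 on, $Y$ consists of two entire classes, whose sizes are merely exchanged. Hence, the two feature vectors have equal norms.

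*Bad sets.* Let $\mathcal F\notin\mathcal A$, and apply Lemma 10 to a change of $y$. Each changed open lock has a key $\mathcal K\subsetneq\mathcal F$, and so its delay is at least $\tau+10$. Its carriers have distance three from $h$. Thus, every $v\notin U_t$ has a walk to $h$ of length at most
$$(t-\tau-10)+3+1=t-\tau-6,$$
where the last summand allows for $v$ being the extra vertex of a public switch in state 0. By (W1) and Lemma 11(3), in both graphs $C_t(v)$ determines $H$. This color therefore occurs in no $G(H',y')$ with $H'\ne H$.

Let $\Phi$ be either normalized feature map, for any $T$, and put $\Delta_H=\Phi(G(H,0))-\Phi(G(H,1))$. By Lemma 10(2) and the equality of norms, $\Delta_H$ is supported on the colors just described. So
$$\langle\Delta_H,\Phi(G(H',y'))\rangle=0\qquad\text{for all }H'\ne H\text{ and all }y'.\tag{2}$$
In particular, the $\Delta_H$ are orthogonal. Their norms are at most $\sqrt2$, so (M2) proves the second claim.

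Finally, with probability at least $1-m/N$, the graph $H$ of the test example occurs in no training example. Conditioned on the training examples and on such an $H$, the test class is uniform. By (2), the learner's input is the same for both classes, so it errs with probability $\frac12$. ∎

### A.6 Prescribing the margins of the 1-WLOA$_{\mathcal F}$ kernels

**Proof of Theorem 6.** Again, apply Lemma 8 to each $\mathcal K$ with $\mu(\mathcal K)>0$. For every choice $v$ of rows, every $\rho\in\mathbb F_2$, and every class $y$, we define a graph $G(v,\rho,y)$.

For each $\mathcal K$, it contains three *pairs* of locks with key $\mathcal K$ and delay $T$. These six locks are separate components and use the same tags. Each inscription consists of a public address and one $F$-switch for every $F\in\mathcal P\setminus\mathcal K$. These $F$-switches have state 0 in the first lock of a pair and state 1 in the second.

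For each $i$ with $v_i^{\mathcal K}\ne0$, both locks of one pair have address $i$. Their states are $\rho$ and $\sigma$, where
$$(-1)^{\rho+\sigma}=(-1)^yv_i^{\mathcal K}.$$
All remaining locks have address 0 and state 0. Addresses need at most $\varepsilon\sqrt n+3$ bits, so the graph has $O(\varepsilon^2n+\sqrt n)$ vertices, including tags. For small $\varepsilon$, we can pad it to order $n$ with isolated vertices.

Fix $\mathcal F$ and $v$. By Lemma 10, the color counts of the four graphs $G(v,\rho,y)$ differ only through the round-$T$ colors of carriers of open locks with non-zero address. No other vertex has these colors. Argue as in Section A.4, using Lemma 9(1) for the invisible switches. If $\mathcal K=\mathcal F$, such a color is an injective function of $(i,s)$. If $\mathcal K\subsetneq\mathcal F$, it is an injective function of $(i,s)$ and the position of the lock in its pair.

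If $\mathcal K\subsetneq\mathcal F$, each of these colors with $v^{\mathcal K}_i\neq0$ has count 1 for one value of $\rho$ and count 0 for the other, whatever $y$ is. After averaging over $\rho$, its coordinates in $\psi$ do not depend on $y$.

Now let $\mathcal K=\mathcal F$ and $v_i^{\mathcal F}\ne0$, and write $e_{i,s,1},e_{i,s,2}$ for the first two unary coordinates of the color $(i,s)$. If the two states of the pair agree, this color has count 2 for one value of $\rho$ and 0 for the other. The two coordinates then average to $(\frac12,\frac12)$. If the states differ, the count is always 1, which gives $(1,0)$. Consequently,
$$\mathbb E_\rho\bigl[\psi^{(T)}_{\mathcal F}(G(v,\rho,0))-\psi^{(T)}_{\mathcal F}(G(v,\rho,1))\bigr]=\frac12\sum_iv_i^{\mathcal F}\sum_s(e_{i,s,2}-e_{i,s,1}),$$
where the right side is zero if $\mu(\mathcal F)=0$. Averaging over the rows as in Lemma 8 and applying (M2) yields
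$$\lambda^{\mathrm{OA}}_{\mathcal F}\le3\cdot2^{(d-1)/2}\mu(\mathcal F)\le3^{d+1}\mu(\mathcal F).$$

For the lower bound, assume $\mu(\mathcal F)>0$ and put $K=2^{|\mathcal F|+1}$. For $i\geq1$, use weight $-w_i/2$ on $e_{i,s,1}$ and weight $3w_i/2$ on $e_{i,s,2}$. A pair with equal states has $K$ colors of count 2 and contributes $Kw_i$. A pair with different states has $2K$ colors of count 1 and contributes $-Kw_i$. The total is $(-1)^yK$, and the weight vector has norm $\sqrt{5K}\|w\|$. By (M1),
$$\lambda^{\mathrm{OA}}_{\mathcal F}\ge\sqrt{K/5}\,/\,\|w\|\ge\mu(\mathcal F)/4.\qquad∎$$

### A.7 The lower bound for arbitrary kernels

**Proof of Theorem 7.** Let $B$ be even with $\log d\le B<\log d+2$. Choose $L=\lfloor d/B\rfloor$ disjoint blocks of $B$ patterns, and put $a=\lfloor\log\binom B{B/2}\rfloor$. Since $a\ge B-\log(B+1)-1$, we have $aL=(1-o(1))d$.

In block $i$, choose distinct subsets $\mathcal K_{i,\eta}$ of size $B/2$, indexed by $\eta\in\mathbb F_2^a$. For $\xi\in(\mathbb F_2^a)^L$, put $\mathcal F_\xi=\bigcup_i\mathcal K_{i,\xi_i}$. Then $\mathcal K_{i,\eta}\subseteq\mathcal F_\xi$ exactly if $\eta=\xi_i$.

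*Construction.* For $x\in(\mathbb F_2^a)^L$, the graph $G_x$ has vertices $u_{i,\alpha}$ for $0\le i\le L$ and $\alpha\in\mathbb F_2$. For $i\in[L]$ and $\alpha,\alpha'\in\mathbb F_2$, it has a vertex $v_{i,\alpha,\alpha'}$ adjacent to $u_{i-1,\alpha}$ and $u_{i,\alpha'}$. For every $\eta$, attach to $v_{i,\alpha,\alpha'}$ a lock with key $\mathcal K_{i,\eta}$, delay $q$, and state
$$\alpha+\alpha'+\langle x_i,\eta\rangle.$$
The tags in this lock depend on $(i,\eta)$, but not on $\alpha,\alpha'$. The vertices $u_{0,0}$ and $u_{L,0}$ receive tags of their own. Since $2^B\le4d$, all $G_x$ have the same order $n\le\mathrm{poly}(d,q)$. They are connected and have diameter $O(d+q)$. For $\xi\ne0$, let $D_\xi$ be the sample of all pairs $(G_x,\langle x,\xi\rangle)$.

*Large margin under $\mathcal F_\xi$.* By Lemma 10, putting all closed locks into state 0 does not change the feature vectors. After doing so, let $\gamma_i=\sum_{j\le i}\langle x_j,\xi_j\rangle$ and rename
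$$u_{i,\alpha}\mapsto u_{i,\alpha+\gamma_i},\qquad v_{i,\alpha,\alpha'}\mapsto v_{i,\alpha+\gamma_{i-1},\alpha'+\gamma_i}.$$
Now the open lock at $v_{i,\alpha,\alpha'}$ has state $\alpha+\alpha'$. The only remaining dependence on $x$ is that the final tag sits on $u_{L,\langle x,\xi\rangle}$. Hence, each class of $D_\xi$ has a single feature vector.

In $G_x$, we have $\langle x,\xi\rangle=0$ exactly if there is a walk of length $2L$ from $u_{0,0}$ to $u_{L,0}$ on which every $v$-vertex has its open lock in state 0. By Lemma 9(3) and (W1), there is thus $t_1=O(d+q)$ such that, from round $t_1$ on, every color determines the class.

For both $\phi$ and $\psi$, the two feature vectors therefore have inner product at most $t_1n^2$, while their squared norms are at least $(T+1)n$. For $T=2t_1n$, the normalized inner product is at most $\frac12$. The normalized vectors then have distance at least 1, so the margin is at least $\frac12$.

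*Small margin under $\Phi$.* Let $\widehat\Phi(\xi)=\mathbb E_x(-1)^{\langle x,\xi\rangle}\Phi(G_x)$ for uniform $x$. For $\xi\ne0$, this is half the difference of the class means of $D_\xi$. By (M2), the margin of $D_\xi$ under $\Phi$ is at most $\|\widehat\Phi(\xi)\|$. Parseval's identity gives
$$\sum_\xi\|\widehat\Phi(\xi)\|^2=\mathbb E_x\|\Phi(G_x)\|^2\le1.$$
Hence, for some $\xi\ne0$, the margin is at most $(2^{aL}-1)^{-1/2}=2^{-(1/2-o(1))d}$. ∎
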